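# Suboptimality Conditions along Osgood Vector Fields for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mathematical programs with equilibrium constraints $0\in G(x,y)+Q(x,y)$ in Asplund spaces, assuming only closedness, (semi)continuity, and a finite infimum. The weak suboptimality conditions of Bao, Gupta and Mordukhovich control the residual of the multiplier rule in finitely many fixed directions. We prove, with no qualification or normal compactness condition, that it can be controlled uniformly along any bounded, pointwise relatively compact family of *vector fields* with a common Osgood modulus of continuity. The same multipliers satisfy an Osgood complementarity estimate and a norm estimate that grows arbitrarily slowly with their size. In infinite dimensions, no concave non-Osgood modulus can be admitted, and the growth cannot be replaced by a bound. The result implies the strong suboptimality theorem of these authors, and their weak theorem when the image space of $G$ and $Q$ is finite-dimensional. We show that one estimate in the latter theorem is false for every infinite-dimensional image space.

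*2020 Mathematics Subject Classification:* 49J52, 49K27, 90C33, 90C48.

*Key words and phrases:* Equilibrium constraints, Suboptimality conditions, Fuzzy multiplier rules, Coderivatives, Osgood condition.

## 1. Introduction

We consider the *mathematical program with equilibrium constraints* (MPEC)

$$
\begin{cases}
\text{minimize} & \varphi_0(x,y)\\
\text{subject to} & \varphi_i(x,y)\le 0,\quad i=1,\dots,m,\\
& \varphi_i(x,y)=0,\quad i=m+1,\dots,m+r,\\
& (x,y)\in\Omega,\quad 0\in G(x,y)+Q(x,y),
\end{cases}\tag{1.1}
$$

where $X,Y,Z$ are Asplund spaces and $G,Q\colon X\times Y\rightrightarrows Z$. The last constraint covers set-valued variational inequalities and stationarity systems of nonsmooth lower-level problems. Since minimizers often fail to exist in infinite dimensions, one follows Ekeland [7] and seeks approximate multiplier rules near almost optimal points.

Bao, Gupta and Mordukhovich [2] gave two such rules for (1.1). Their *weak* conditions [2, Theorem 3.2] need no constraint qualification and place the residual of the Euler equation in a prescribed weak\* neighborhood of zero. Their *strong* conditions [2, Theorem 4.2] estimate the residual in norm, under a qualification condition and sequential normal compactness (SNC).

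The same division runs through the literature. Weak\* rules for semicontinuous data are due to Borwein, Treiman and Zhu [4], Mordukhovich and Wang [15], Ngai and Théra [16], and Nghia [17]. Norm rules with cost multiplier one fail in general, as Vanderwerff and Zhu [20] showed. They are available under additional hypotheses, such as weak closedness in reflexive spaces [3] or uniform and relative lower semicontinuity [9, 10, 11, 12]. The recent pointwise conditions of Mao and Ye [13] assume directional metric subregularity.

The distance between the two forms is considerable. Example 4.3 presents a quadratic equilibrium constraint, explicitly solvable for $y$, such that *every* feasible point satisfies the weak conditions for *every* smooth cost. This remains so if one tests the residual on an arbitrary compact set of directions.

Our goal is to determine how far one can move toward the strong form with no additional assumptions on the data. The weak form tests the residual against constant vector fields, whereas the strong form tests it against all bounded ones. We show that, in infinite dimensions, fields with a concave modulus of continuity $\omega$ can be used for all problems (1.1) exactly when

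$$\int_0^1\frac{dt}{\omega(t)}=\infty. \tag{1.2}$$

This is *Osgood's condition*, which admits Lipschitz and log-Lipschitz fields. The main result, Theorem 3.3, gives two more estimates for the same multipliers.

- The norm of the residual exceeds Ekeland's bound by at most $\psi(M)$, where $M$ is the size of the constraint multipliers and $\psi$ is any prescribed positive, nondecreasing, unbounded function.
- Complementarity holds with $\omega$ applied to the constraint values and to the distances between base points. Estimates with $\omega(t)=t$ appear in [1, 5]. Here (1.2) is the exact threshold already in finite dimensions.

Our approach builds on the decoupling method [5, 12]. The finite-dimensional subspace used to prove weak sum rules is replaced by the minimal time function of the system generated by the test fields. Its compactness comes from a classical argument with measures of noncompactness [6], and its subgradient inequality is of the Hamilton–Jacobi type studied in [21]. We couple the variables by the regularized integral from Osgood's uniqueness proof, and choose one penalty weight just below the threshold of exactness when that threshold is reached.

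Section 2 collects the tools, and Section 3 proves the main theorem. Section 4 derives strong conditions and a converse for constraints that are convex after a change of variables. Section 5 proves sharpness and shows that estimate (3.8k) of [2] cannot be retained when $\dim Z=\infty$.

Products carry the sum norm, so their duals carry the maximum norm. We write $\mathbb B$ for the closed unit ball, $\overline{\mathbb R}:=(-\infty,\infty]$, and l.s.c. for lower semicontinuous.

## 2. Tools of Variational Analysis

We follow the notation of [14]. The *Fréchet subdifferential* of $f$ at $u\in\operatorname{dom}f$ is

$$\widehat\partial f(u):=\Big\{u^*\ \Big|\ \liminf_{u'\to u}\frac{f(u')-f(u)-\langle u^*,u'-u\rangle}{\|u'-u\|}\ge0\Big\}.$$

The *Fréchet normal cone* $\widehat N(u;S)$ is the subdifferential of the indicator function of $S$. The *coderivative* is defined by $p^*\in\widehat D^*G(p,z)(z^*)$ if and only if $(p^*,-z^*)\in\widehat N((p,z);\operatorname{gph}G)$.

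The *limiting normal cone* $N(u;S)$ consists of the weak\* limits of sequences $u_k^*\in\widehat N(u_k;S)$ with $u_k\to u$ in $S$. The set $S$ is *SNC* at $u$ if every such sequence that is weak\* null is norm null. Bounded sequences in the dual of an Asplund space have weak\* convergent subsequences.

We use Ekeland's principle [7] in the following form. If $f$ is l.s.c. and bounded below on a closed subset $D$ of a Banach space, $\xi_0\in D\cap\operatorname{dom}f$, and $\alpha>0$, then some $\bar\xi\in D$ minimizes $f+\alpha\|\cdot-\bar\xi\|$ on $D$ and satisfies $f(\bar\xi)+\alpha\|\bar\xi-\xi_0\|\le f(\xi_0)$.

The next result is due to Fabian [8]; see [14, Theorem 2.33].

**Theorem 2.1** (semi-Lipschitzian sum rule). *Let $F$ be l.s.c. and $H$ Lipschitz on an Asplund space, let $\alpha\ge0$, and let $\bar\xi\in\operatorname{dom}F$ be a local minimizer of $F+H+\alpha\|\cdot-\bar\xi\|$. For each $\beta>0$ there are $\xi,\xi'\in\bar\xi+\beta\mathbb B$, $\xi^*\in\widehat\partial F(\xi)$, and $h^*\in\widehat\partial H(\xi')$ with $|F(\xi)-F(\bar\xi)|\le\beta$ and $\|\xi^*+h^*\|\le\alpha+\beta$.*

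We also need the following facts, which are essentially those of [14, Section 2.4].

**Lemma 2.2** (normals to epigraphs and graphs). *Let $\varphi$ be an l.s.c. function on an Asplund space.*

(i) *Let $(p^*,-\mu)\in\widehat N((p,a);\operatorname{epi}\varphi)$. Then $\mu\ge0$. If $\mu>0$, then $a=\varphi(p)$ and $p^*\in\mu\widehat\partial\varphi(p)$. If $\mu=0$, there are $p_k\to p$, positive $\lambda_k\to0$, and $p_k^*\in\lambda_k\widehat\partial\varphi(p_k)$ with $\varphi(p_k)\to\varphi(p)$ and $\|p_k^*-p^*\|\to0$.*

(ii) *If $\varphi$ is real-valued and continuous, every Fréchet normal to its graph is a Fréchet normal, at the same point, to its epigraph or to its hypograph.*

*Proof.* The epigraph is invariant under upward translations. Hence $\mu\ge0$, with equality if $a>\varphi(p)$, and the given functional is also normal at $(p,\varphi(p))$. At that point, (i) is [14, Theorem 1.86 and Lemma 2.37].

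For (ii), let $n^*\ne0$ be normal to the graph at $q$. For $0<\delta<\|n^*\|$, the graph misses the intersection of the convex set $q+\{d\mid\langle n^*,d\rangle>\delta\|d\|\}$ with a small open ball around $q$. Being connected, this intersection lies entirely above or entirely below the graph. Any two such intersections meet, so the side does not depend on $\delta$. Thus $n^*$ is normal to the opposite closed side. ■

A *modulus* is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Every modulus is subadditive. It is an *Osgood modulus* if (1.2) holds.

An *$\omega$-family* on a Banach space $W$ is a nonempty, uniformly bounded set $\mathcal V$ of mappings $v\colon W\to W$ such that $\{v(w)\mid v\in\mathcal V\}$ is relatively compact for each $w$ and

$$\|v(w)-v(w')\|\le\omega(\|w-w'\|)\quad\text{for all } v\in\mathcal V,\ w,w'\in W.$$

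If $\omega$ is an Osgood modulus, each $v\in\mathcal V$ generates a flow $(\pi^v_s)_{s\in\mathbb R}$ of continuous mappings of $W$. This is Osgood's theorem in Banach spaces [6, 18].

Finally, a *test* on $W$ is a quadruple $(\eta,\omega,\mathcal V,\psi)$, where $\eta>0$, $\omega$ is an Osgood modulus, $\mathcal V$ is an $\omega$-family, and $\psi\colon[0,\infty)\to(0,\infty)$ is nondecreasing and unbounded.

## 3. Suboptimality Conditions along Vector Fields

We first encode an $\omega$-family in a single function with compact sublevel sets.

**Lemma 3.1** (minimal time function). *Let $\omega$ be an Osgood modulus, $\mathcal V$ an $\omega$-family on a Banach space $W$, and $\widehat w\in W$. There is $T\colon W\to[0,\infty]$ such that $T(\widehat w)=0$, the sets $\{T\le t\}$, $t\in\mathbb R$, are compact, and*

$$|\langle u^*,v(u)\rangle|\le1\quad\text{whenever } u^*\in\widehat\partial T(u),\ v\in\mathcal V. \tag{3.1}$$

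*Proof.* Let $A_t$ be the set of points $\pi^{v_k}_{s_k}\circ\dots\circ\pi^{v_1}_{s_1}(\widehat w)$ with $k\in\mathbb N$, $v_l\in\mathcal V$, and $\sum|s_l|\le t$. These sets are bounded and increase with $t$. Put $\mathcal V(A):=\{\pm v(w)\mid v\in\mathcal V,\ w\in A\}$. Integrating over the last part of a trajectory gives

$$A_{t+h}\subset A_t+h\,\overline{\operatorname{co}}\,\mathcal V(A_{t+h}),\qquad h>0.$$

Let $\chi(A)$ be the infimum of the radii $\rho$ for which finitely many balls of radius $\rho$ cover $A$. This measure of noncompactness is subadditive, positively homogeneous, and unchanged by taking closed convex hulls. If $A\subset C+\rho\mathbb B$ with $C$ finite, then $\mathcal V(A)\subset\mathcal V(C)+\omega(\rho)\mathbb B$, and $\mathcal V(C)$ is relatively compact. Hence $\chi(\mathcal V(A))\le\omega(\chi(A))$.

The function $c(t):=\chi(A_t)$ therefore satisfies $c(0)=0$ and

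$$0\le c(t+h)-c(t)\le h\,\omega(c(t+h)).$$

So $c$ is locally Lipschitz with $c'\le\omega(c)$ almost everywhere. It follows that $\int_0^{c(t)}ds/\omega(s+\rho)\le t$ for all $\rho>0$, and (1.2) forces $c(t)=0$.

Define $T(u):=\inf\{t\ge0\mid u\in\operatorname{cl}A_t\}$. For $t\ge0$, the set $\{T\le t\}=\bigcap_{t'>t}\operatorname{cl}A_{t'}$ is compact. Continuity of $\pi^v_s$ gives $T(\pi_s^v(u))\le T(u)+|s|$. Since $\pi_s^v(u)=u+sv(u)+o(s)$, every $u^*\in\widehat\partial T(u)$ satisfies $s\langle u^*,v(u)\rangle\le|s|+o(s)$ for both signs of $s$. This proves (3.1). ■

The next lemma contains the core of the argument.

**Lemma 3.2** (multiplier rule for sums). *Let $W$ be Asplund, $n\ge1$, and $\kappa\ge0$. Let $f_0,\dots,f_n\colon W\to\overline{\mathbb R}$ be l.s.c. and finite at $\widehat w$, and let $\widehat w$ be a local minimizer of $\sum f_i+\kappa\|\cdot-\widehat w\|$. For every test $(\eta,\omega,\mathcal V,\psi)$ there are $w_i\in W$, $w_i^*\in\widehat\partial f_i(w_i)$, and a decomposition $\sum_{i=0}^n w_i^*=b^*+q^*$ with $\|b^*\|\le\kappa$ such that*

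$$\|w_i-\widehat w\|<\eta,\qquad |f_i(w_i)-f_i(\widehat w)|<\eta\qquad(0\le i\le n),\tag{3.2}$$

$$\sup_{v\in\mathcal V}|\langle q^*,v(w_i)\rangle|<\eta\qquad(0\le i\le n),\tag{3.3}$$

$$\|q^*\|<\psi\Big(\max_{1\le i\le n}\|w_i^*\|\Big),\tag{3.4}$$

$$\Big(\sum_{i=0}^n\|w_i^*\|\Big)\,\omega\Big(\max_{i,j}\|w_i-w_j\|\Big)<\eta.\tag{3.5}$$

*Proof.* Assume $\widehat w=0$ and $f_i(0)=0$. Let $B$ be a uniform bound for $\mathcal V$, and take $T$ from Lemma 3.1. Fix $\alpha\in(0,1/2)$ with

$$(8n+9)\alpha+(2n+5)B\alpha<\eta,\qquad c:=(2n+7)\alpha<\psi(0).$$

Choose $\delta\in(0,\alpha)$ such that $\omega(2n\delta)\le1$ and

$$f_i(w)\ge-\alpha\ \text{ for all }i,\qquad \sum_{i=0}^n f_i(w)+\kappa\|w\|\ge0\qquad(w\in\delta\mathbb B).\tag{3.6}$$

Put $D:=(\delta\mathbb B)^{n+2}$. For $\xi=(w_0,\dots,w_n,u)\in W^{n+2}$ define

$$F(\xi):=\sum_{i=0}^n f_i(w_i)+\alpha T(u),\qquad s(\xi):=\sum_{i=1}^n\|w_i-w_0\|,\qquad d(\xi):=\|u-w_0\|.$$

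For $\rho>0$ and $t\ge0$ let

$$\theta_\rho(t):=\alpha\int_0^t\frac{dt'}{\omega(t'+\rho)}.$$

This function is increasing, Lipschitz, and $C^1$, with $\theta_\rho'(t)\omega(t)\le\alpha$. By (1.2), $\theta_\rho(t)\uparrow\infty$ as $\rho\downarrow0$ for every $t>0$. We shall work with

$$\Psi_\tau:=F+H_\tau,\qquad H_\tau(\xi):=(\kappa+\alpha)\|w_0\|+\tau\theta_\rho(d(\xi))+\theta_\sigma(s(\xi)),\qquad 0\le\tau\le1,$$

where $0<\sigma\le\rho$ are chosen below. We have $\Psi_\tau(0)=0$, and (3.6) gives

$$\xi\in D,\ \Psi_\tau(\xi)<0\quad\Longrightarrow\quad s(\xi)>0.\tag{3.7}$$

*Step 1: choice of $\rho$ and $\sigma$.* We claim that for small $\rho$ no boundary point of $D$ satisfies

$$F(\xi)+(\kappa+\alpha)\|w_0\|+\theta_\rho(d(\xi))+\theta_\rho(s(\xi))\le0.\tag{3.8}$$

Otherwise there are such points $\xi^k$ for some $\rho_k\downarrow0$. By (3.6),

$$\alpha T(u^k)+\theta_{\rho_k}(d(\xi^k))+\theta_{\rho_k}(s(\xi^k))\le(n+1)\alpha.$$

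Hence the points $u^k$ lie in a compact set, while $d(\xi^k)\to0$ and $s(\xi^k)\to0$. Along a subsequence, all components of $\xi^k$ converge to one point $w$, and $\|w\|=\delta$. Lower semicontinuity yields $\sum f_i(w)+(\kappa+\alpha)\delta\le0$, contrary to (3.6).

Fix such a $\rho$, and let $\ell:=\alpha/\omega(\rho)$, a Lipschitz constant of $\theta_\rho$. Choose successively $N>0$, $t_0>0$, and $0<\sigma\le\min\{\rho,t_0\}$ with

$$\min\{N,\psi(N)\}>\kappa+\ell+c,\qquad \frac{\alpha}{\omega(2t_0)}>N+1,\qquad\theta_\sigma(t_0)>(n+1)\alpha.$$

Every $\xi\in D$ with $\Psi_\tau(\xi)\le0$ then has $s(\xi)<t_0$, and so

$$\theta_\sigma'(s(\xi))>N+1.\tag{3.9}$$

*Step 2: choice of $\tau$.* We find $\tau\in[0,1]$ and $\bar\xi\in\operatorname{int}D$ such that $\Psi_\tau(\bar\xi)\le0$, the point $\bar\xi$ locally minimizes $\Psi_\tau+\alpha\|\cdot-\bar\xi\|$, and

$$\tau=0\quad\text{or}\quad s(\bar\xi)>0.\tag{3.10}$$

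If $0$ is a local minimizer of $\Psi_0$, take $\tau=0$ and $\bar\xi=0$.

If $0$ is not a local minimizer of $\Psi_1$, take $\tau=1$ and apply Ekeland's principle on $D$, starting from a point where $\Psi_1<0$. The resulting $\bar\xi$ has $\Psi_1(\bar\xi)<0$. It satisfies (3.8) because $\theta_\sigma\ge\theta_\rho$, so it is interior to $D$. Moreover, $s(\bar\xi)>0$ by (3.7).

In the remaining case, fix $k\in\mathbb N$ with $\ell/k\le\alpha/2$. For some $\tau\in\{0,1/k,\dots,(k-1)/k\}$, the origin is a local minimizer of $\Psi_{\tau+1/k}$ but not of $\Psi_\tau$. On a ball $\delta'\mathbb B\subset\operatorname{int}D$ we then have

$$\Psi_\tau(\xi)\ge-\tfrac1k\theta_\rho(d(\xi))\ge-\tfrac\alpha2\|\xi\|.$$

Apply Ekeland's principle on this ball, starting from $\xi_0$ with $\|\xi_0\|<\delta'/2$ and $\Psi_\tau(\xi_0)<0$. The resulting point satisfies

$$\alpha\|\bar\xi-\xi_0\|<-\Psi_\tau(\bar\xi)\le\tfrac\alpha2\|\bar\xi\|.$$

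Thus $\|\bar\xi\|<2\|\xi_0\|<\delta'$, and again $s(\bar\xi)>0$ by (3.7).

*Step 3: subgradients.* Apply Theorem 2.1 to $F$ and $H_\tau$ at $\bar\xi$ with $\beta\le\alpha$. We obtain $\xi=(w_0,\dots,w_n,u)$ and $\xi'=(w_0',\dots,w_n',u')$, together with

$$(w_0^*,\dots,w_n^*,u^*)\in\widehat\partial F(\xi),\qquad(h_0^*,\dots,h_n^*,h_u^*)\in\widehat\partial H_\tau(\xi'),$$

whose sum has norm at most $2\alpha$. In particular, $w_i^*\in\widehat\partial f_i(w_i)$ and $u^*\in\alpha\widehat\partial T(u)$.

Put $A:=\theta_\sigma'(s(\xi'))$ and $C:=\tau\theta_\rho'(d(\xi'))$. By (3.9) and continuity, we can take $\beta$ so small that $\xi\in D$, that $s(\xi')>0$ if $s(\bar\xi)>0$, and that

$$C\le\ell<N<A-1,\qquad A\,\omega(s(\xi))\le2\alpha,\qquad C\,\omega(d(\xi))\le2\alpha.\tag{3.11}$$

A Fréchet subgradient of $H_\tau$ is majorized by the directional derivative. Moving $u'$ alone, then $w_i'$ alone, and then all components by a common vector, we get

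$$\|h_u^*\|\le C,\qquad\|h_i^*\|\le A\quad(i\ge1),\qquad\Big\|\sum_{i=0}^nh_i^*+h_u^*\Big\|\le\kappa+\alpha.$$

If $w_i'\ne w_0'$, moving $w_i'$ toward $w_0'$ shows that $\|h_i^*\|=A$.

It follows that $\|\sum w_i^*+u^*\|\le\kappa+(2n+5)\alpha$. Choose $b^*$ of norm at most $\kappa$ within distance $(2n+5)\alpha$ of $\sum w_i^*+u^*$, and set $q^*:=\sum w_i^*-b^*$. Then

$$\|q^*+u^*\|\le(2n+5)\alpha,\qquad\|u^*\|\le C+2\alpha,\qquad\|q^*\|\le C+c.\tag{3.12}$$

*Step 4: the estimates.* Since $\xi\in D$ and $F(\xi)\le F(\bar\xi)+\alpha\le\alpha$, (3.6) gives $-\alpha\le f_i(w_i)\le(n+1)\alpha$. This proves (3.2).

For $v\in\mathcal V$, use (3.1), (3.11), and $\omega(2n\delta)\le1$ to obtain

$$|\langle u^*,v(w_i)\rangle|\le\alpha+(C+2\alpha)\big(\omega(d(\xi))+\omega(s(\xi))\big)\le9\alpha.$$

By (3.12), $|\langle q^*,v(w_i)\rangle|\le9\alpha+(2n+5)B\alpha$, which proves (3.3).

If $\tau=0$, then $\|q^*\|\le c<\psi(0)$. Otherwise $s(\xi')>0$ by (3.10), so $\|w_i^*\|\ge A-2\alpha>N$ for some $i\ge1$, while $\|q^*\|\le\ell+c<\psi(N)$. This proves (3.4).

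Finally, $\|w_i^*\|\le2A$ for $i\ge1$, and $\|w_0^*\|\le\kappa+\ell+c+2nA\le(2n+1)A$. The left side of (3.5) is therefore at most $(4n+1)A\,\omega(s(\xi))\le(8n+2)\alpha<\eta$. ■

We return to (1.1). Write $p=(x,y)\in P:=X\times Y$ and $w=(p,z)\in W:=P\times Z$, and set

$$\Xi:=\{(p,z)\mid p\text{ is feasible for (1.1)},\ z\in G(p)\cap(-Q(p))\},\qquad J:=\{0,\dots,m+r,\Omega,G,Q\}.$$

Our *standing assumptions* are that $X,Y,Z$ are Asplund, $\varphi_0,\dots,\varphi_m\colon P\to\overline{\mathbb R}$ are l.s.c., $\varphi_{m+1},\dots,\varphi_{m+r}\colon P\to\mathbb R$ are continuous, and $\Omega$, $\operatorname{gph}G$, $\operatorname{gph}Q$ are closed.

**Theorem 3.3** (suboptimality conditions for MPECs along Osgood fields). *Under the standing assumptions, suppose that the infimum $\varphi_*$ in (1.1) is finite. Let $\varepsilon,\nu>0$ and $\kappa:=\varepsilon/\nu$, and let $\bar w=(\bar p,\bar z)\in\Xi$ satisfy $\varphi_0(\bar p)\le\varphi_*+\varepsilon$. Then there is $\widehat w=(\widehat p,\widehat z)\in\Xi$ with $\|\widehat w-\bar w\|\le\nu$ and $\varphi_0(\widehat p)\le\varphi_0(\bar p)$ that has the following property.*

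*For every test $(\eta,\omega,\mathcal V,\psi)$ on $W$ there are $w_j=(p_j,z_j)\in W$ and $p_j^*\in P^*$ for $j\in J$, elements $z_G^*,z_Q^*\in Z^*$, and numbers $\lambda_1,\dots,\lambda_{m+r}\ge0$ such that:*

(a) *$\|w_j-\widehat w\|\le\eta$ for all $j$, $|\varphi_0(p_0)-\varphi_0(\widehat p)|\le\eta$, $\varphi_i(p_i)\le\eta$ for $1\le i\le m$, and $|\varphi_i(p_i)|\le\eta$ for $i>m$;*

(b) *the following inclusions hold:*

$$
\begin{gathered}
p_0^*\in\widehat\partial\varphi_0(p_0),\qquad p_\Omega^*\in\widehat N(p_\Omega;\Omega),\qquad p_i^*\in\lambda_i\widehat\partial\varphi_i(p_i)\quad(1\le i\le m),\\
p_i^*\in\lambda_i\big[\widehat\partial\varphi_i(p_i)\cup\widehat\partial(-\varphi_i)(p_i)\big]\quad(i>m),\\
p_G^*\in\widehat D^*G(p_G,z_G)(z_G^*),\qquad p_Q^*\in\widehat D^*Q(p_Q,-z_Q)(z_Q^*).
\end{gathered}
$$

*Moreover, put $w_G^*:=(p_G^*,-z_G^*)$, $w_Q^*:=(p_Q^*,z_Q^*)$, and $w_j^*:=(p_j^*,0)$ for the other indices, and let*

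$$R:=\sum_{j\in J}w_j^*=\Big(\sum_{j\in J}p_j^*,\ z_Q^*-z_G^*\Big),\qquad M:=\sum_{j\in J\setminus\{0\}}\|w_j^*\|+\sum_{i=1}^{m+r}\lambda_i.\tag{3.13}$$

*Then $R=b^*+q^*$, where $\|b^*\|\le\kappa$ and:*

(c) *$|\langle q^*,v(w_j)\rangle|\le\eta$ for all $v\in\mathcal V$ and $j\in J$;*

(d) *$\|q^*\|\le\psi(M)$;*

(e) *$(\|p_0^*\|+M)\,\omega\big(\max_{j,k}\|w_j-w_k\|\big)\le\eta$, and $\lambda_i\,\omega(|\varphi_i(p_i)|)\le\eta$ for $1\le i\le m+r$.*

*Proof.* The set $\Xi$ is closed. Ekeland's principle gives $\widehat w\in\Xi$ with $\varphi_0(\widehat p)+\kappa\|\widehat w-\bar w\|\le\varphi_0(\bar p)$ and

$$\varphi_0(p)+\kappa\|w-\widehat w\|\ge\varphi_0(\widehat p)\quad\text{for } w\in\Xi.\tag{3.14}$$

In particular, $\|\widehat w-\bar w\|\le\nu$. From now on we use (3.14) only near $\widehat w$.

As in [2], we add the constraint values as variables. In $W\times\mathbb R^{m+r}$, with points $(p,z,a)$, consider the closed sets

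$$
\begin{gathered}
S_i:=\{\varphi_i(p)\le a_i\}\quad(1\le i\le m),\qquad S_i:=\{\varphi_i(p)=a_i\}\quad(i>m),\\
S_\Omega:=\{p\in\Omega,\ a=0\},\qquad S_G:=\{z\in G(p)\},\qquad S_Q:=\{-z\in Q(p)\}.
\end{gathered}
$$

Their intersection is $\Xi\times\{0\}$. By (3.14), Lemma 3.2 applies at $(\widehat w,0)$ to $f_0(p,z,a):=\varphi_0(p)$ and the indicator functions of these sets. We use the test $(\eta/2,\omega,\mathcal V',\psi_1)$, where

$$\psi_1(t):=\psi(\max\{t-\kappa-\eta-1,0\}).$$

The family $\mathcal V'$ consists of the fields $(w,a)\mapsto(v(w),0)$, $v\in\mathcal V$, and the constant fields $(0,e_i)$, with $e_i$ the unit vectors of $\mathbb R^{m+r}$.

The lemma produces points $(w_j,a^j)$, $j\in J$. By the product structure of the data, the corresponding subgradients and normals have the form

$$(p_0^*,0,0),\quad(p_i^*,0,-\mu_ie_i),\quad(p_\Omega^*,0,a^*),\quad(p_G^*,-z_G^*,0),\quad(p_Q^*,z_Q^*,0).$$

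The inclusions in (b) hold for $j=0,\Omega,G,Q$. For $i\ge1$, the pair $(p_i^*,-\mu_i)$ is normal to the epigraph or graph of $\varphi_i$ at $(p_i,\alpha_i)$, where $\alpha_i$ is the $i$th coordinate of $a^i$. We have $|\alpha_i|<\eta$. Since $a^\Omega=0$, the number $|\alpha_i|$ is also bounded by the diameter of the set of points $(w_j,a^j)$.

Put $\lambda_i:=|\mu_i|$ for the moment, define $M$ by (3.13), and restrict the functionals $b^*,q^*$ of the lemma to $W$. Testing with $(0,e_i)$ gives $|a_i^*-\mu_i|\le\kappa+\eta$. Hence each normal above has norm at most $M+\kappa+\eta$, and (3.4) yields

$$\|q^*\|<\psi(\max\{M-1,0\}).\tag{3.15}$$

Also, $\|p_0^*\|+M$ is at most twice the sum of the norms of the displayed functionals. Thus (3.2), (3.3), and (3.5) give, with strict inequalities, the first two estimates in (a), estimate (c) uniformly in $v$, the first estimate in (e), and $\lambda_i\omega(|\alpha_i|)<\eta$.

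If $\mu_i\ne0$, Lemma 2.2 gives $\alpha_i=\varphi_i(p_i)$ and the inclusion required in (b).

If $\mu_i=0$, the same lemma provides triples $(p_{ik},p_{ik}^*,\lambda_{ik})$ that satisfy this inclusion and converge in norm to $(p_i,p_i^*,0)$, with $\varphi_i(p_{ik})\to\varphi_i(p_i)$. Substitute these triples for all such $i$, and add the resulting change of $R$ to $q^*$. For large $k$ the strict inequalities persist, because $\mathcal V$ is bounded and equicontinuous. The number $M$ changes by less than $1$, so (3.15) gives (d). Furthermore, $\lambda_{ik}\omega(|\varphi_i(p_{ik})|)\to0$.

In both cases the remaining estimates in (a) follow from $|\alpha_i|<\eta$ and $\varphi_i(p_i)\le\alpha_i$, with equality for $i>m$. ■

**Remark 3.4** (recovering the weak conditions). Let $U\subset P^*$ be a weak\* neighborhood of zero and let $\gamma>0$. After decreasing $\gamma$, there are finitely many unit vectors $d_l$ such that $U$ contains every $p^*$ with $\max_l|\langle p^*,d_l\rangle|\le\gamma$.

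Let $\varepsilon<\min\{\gamma,1\}$ and $\varphi_0(\bar p)<\varphi_*+\varepsilon^2$. For small $\eta$, apply Theorem 3.3 with $((\varepsilon-\eta)^2,\varepsilon-\eta)$ in place of $(\varepsilon,\nu)$ and with the constant fields $(d_l,0)$. This gives $0\in\sum p_j^*+U$ and the other conclusions of [2, Theorem 3.2], where the reference value for $Q$ should read $-\bar z$, except for $\|z_G^*-z_Q^*\|\le\gamma$.

If $\dim Z<\infty$, that estimate follows by adding the constant fields $(0,z)$, $\|z\|\le1$. If $\dim Z=\infty$, it is false in general by Theorem 5.1(ii), and (c) and (d) take its place.

**Remark 3.5** (local assumptions). Closedness and (semi)continuity are needed only on a ball $\bar w+\nu'\mathbb B$ with $\nu'>\nu$. Indeed, Ekeland's principle can be applied on the intersection of $\Xi$ with this ball, and the rest of the proof is local.

## 4. Strong Suboptimality Conditions

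Estimate (d) makes the strong conditions of [2] a consequence of Theorem 3.3. Call $(p_j^*,\mu_i,z_G^*,z_Q^*)$, where $j\in J$ and $0\le i\le m+r$, a *limiting multiplier* at $\widehat w$ if

$$
\begin{gathered}
(p_i^*,-\mu_i)\in N((\widehat p,\alpha_i);\operatorname{epi}\varphi_i)\quad(0\le i\le m),\\
(p_i^*,-\mu_i)\in N((\widehat p,0);\operatorname{gph}\varphi_i)\quad(i>m),\qquad p_\Omega^*\in N(\widehat p;\Omega),\\
(p_G^*,-z_G^*)\in N((\widehat p,\widehat z);\operatorname{gph}G),\qquad(p_Q^*,-z_Q^*)\in N((\widehat p,-\widehat z);\operatorname{gph}Q),
\end{gathered}
$$

with $\alpha_0=\varphi_0(\widehat p)$ and some $\alpha_i\in[\varphi_i(\widehat p),0]$ for $1\le i\le m$. Its residual $R$ is given by (3.13).

**Corollary 4.1** (strong conditions of [2, Theorem 4.2]). *Let $\widehat w$ be as in Theorem 3.3. Suppose that all but at most one of the sets above are SNC at all the indicated points, and that only the zero limiting multiplier has $\mu_0=0$ and $R=0$. Then some limiting multiplier has $\mu_0=1$ and $\|R\|\le\kappa$.*

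*Proof.* Use the tests $\eta=1/k$, $\omega(t)=t$, $\mathcal V=\{0\}$, $\psi(t)=(1+t)/k$. The elements in (b) define Fréchet normals to the listed sets, with $\mu_0=1$. Setting $N_k:=1+\|p_{0k}^*\|+M_k$, we have $\|R_k\|\le\kappa+N_k/k$.

Pass to a subsequence along which the values $\varphi_i(p_{ik})$ converge, $N_k$ converges in $[1,\infty]$, and the normals divided by $N_k$ converge weak\*. If $\lim N_k<\infty$, the undivided normals converge weak\* to the required multiplier.

Otherwise the limit has $\mu_0=0$ and $R=0$, so it is zero. By SNC, all but at most one of the divided normals tend to zero in norm. So does the last one, since $\|R_k\|/N_k\to0$ and the scalar components tend to zero. This contradicts the definition of $N_k$. ■

Moving directions can also carry the full content of a norm estimate when no qualification condition holds. The next result is in the spirit of Thibault's sequential multiplier rules for convex programs [19]. We regard the $\varphi_i$ as functions on $W$.

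**Proposition 4.2** (a converse). *Under the standing assumptions, let $\varphi_0$ be $C^1$. Suppose that there is a diffeomorphism $\Phi$ of $W$, with $\nabla\Phi$ and $\nabla(\Phi^{-1})$ locally Lipschitz, that maps $\Omega\times Z$, $\operatorname{gph}G$, and $\operatorname{gph}(-Q)$ onto convex sets. Suppose also that $\varphi_i\circ\Phi^{-1}$ is convex for $1\le i\le m$ and affine for $i>m$. Let $\widehat w\in\Xi$ and $\kappa\ge0$. Then (a)–(e), with $\|b^*\|\le\kappa$, can be satisfied at $\widehat w$ for every test if and only if*

$$\liminf_{w\to\widehat w,\ w\in\Xi\setminus\{\widehat w\}}\frac{\varphi_0(w)-\varphi_0(\widehat w)}{\|w-\widehat w\|}\ge-\kappa.\tag{4.1}$$

*Proof.* If (4.1) holds, then (3.14) holds locally with any $\kappa'>\kappa$. Apply the proof of Theorem 3.3 with $\kappa'$, $\eta/2$, and $\psi/2$. For $\kappa'$ close to $\kappa$, the excess of $b^*$ can be moved into $q^*$.

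Conversely, fix $w'\in\Xi$ and define $v(w):=\nabla\Phi(w)^{-1}(\Phi(w')-\Phi(w))$ on a small closed ball around $\widehat w$. Composing with the radial retraction extends $v$ to a bounded $L$-Lipschitz field on $W$, with $L\ge1$. Take $\omega(t)=Lt$, $\mathcal V=\{v\}$, and $\eta$ smaller than the radius of the ball.

The curve $t\mapsto\Phi^{-1}((1-t)\Phi(w_j)+t\Phi(w'))$ starts at $w_j$ with velocity $v(w_j)$. Convexity along it and (e) give

$$\langle w_j^*,v(w_j)\rangle\le0\quad(j=\Omega,G,Q),\qquad\langle w_i^*,v(w_i)\rangle\le\lambda_i|\varphi_i(p_i)|\le\eta\quad(i\ge1).$$

On the other hand, (c) and (e) give

$$\sum_{j\in J}\langle w_j^*,v(w_j)\rangle\ge\langle R,v(w_0)\rangle-\eta\ge-\kappa\|v(w_0)\|-2\eta.$$

Letting $\eta\downarrow0$, we obtain $\langle\nabla\varphi_0(\widehat w),v(\widehat w)\rangle\ge-\kappa\|v(\widehat w)\|$. Since $v(\widehat w)=w'-\widehat w+o(\|w'-\widehat w\|)$ as $w'\to\widehat w$, this implies (4.1). ■

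**Example 4.3** (constant directions may give no information). Let $X=\ell_2$, let $Y=Z$ be the space of Hilbert–Schmidt operators on $X$, and put $g(x,y):=y-x\otimes x$. Take $G=g$, $Q\equiv\{0\}$, $\Omega=P$, the redundant inequality constraint $\varphi_1\equiv0$, and any $C^1$ cost.

Proposition 4.2 applies with $\Phi(x,y,z)=(x,y-x\otimes x,z)$. For instance, if $\varphi_0=\|x\|^2$ and $\kappa=0$, only the origin passes all tests. In contrast, for any $C^1$ cost, *every point of $\Xi$ passes every test consisting of constant fields, with $\kappa=0$.*

To see this, let $K\subset P$ be the closed absolutely convex hull of the $P$-components of the fields. It is compact, so

$$\Sigma:=\{\alpha yh+\beta h\mid(h,y)\in K,\ \alpha,\beta\in\mathbb R\}\subset X$$

is $\sigma$-compact. By Baire's theorem, there are points $x\notin\Sigma$ arbitrarily close to any given $\widehat x$. Put $p:=(x,x\otimes x)$.

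If $(h,y)\in K\cap\ker\nabla g(p)$, then $y=h\otimes x+x\otimes h$, and so $yh=\langle x,h\rangle h+\|h\|^2x$. Since $x\notin\Sigma$, this forces $h=0$ and $y=0$. The minimax theorem now gives

$$\inf_{z^*}\max_{k\in K}\langle\nabla\varphi_0(p)+\nabla g(p)^*z^*,k\rangle=\max_{k\in K\cap\ker\nabla g(p)}\langle\nabla\varphi_0(p),k\rangle=0.$$

Take all $w_j=(p,0)$, and let $z_G^*=z_Q^*$ almost attain this infimum. Then (a), (b), (c), and (e) hold with $b^*=0$, and (d) holds for large $\lambda_1$.

## 5. Sharpness of the Conditions

The construction below combines two familiar phenomena: nonuniqueness for non-Osgood differential equations, and the loss of compactness behind the example in [20].

**Theorem 5.1** (sharpness). *Let $X,Y,Z$ be Asplund spaces with $X,Y\ne\{0\}$, and let $\omega$ be a modulus violating (1.2).*

(i) *If $\dim W=\infty$, Theorem 3.3 becomes false if (c) is required for a suitable single bounded field with modulus $\omega$, even with (d) and (e) omitted. It also becomes false for any bounded $\psi$, even with (c) and (e) omitted.*

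(ii) *If $\dim Z=\infty$, there are a problem (1.1) satisfying the standing assumptions and having an optimal solution, and a weak\* neighborhood $U$ of zero in $P^*$, such that no elements in (b) satisfy both $0\in\sum p_j^*+U$ and $\|z_G^*-z_Q^*\|\le1/2$.*

(iii) *In any dimension, Theorem 3.3 becomes false if this $\omega$ is used in (e), even for a smooth convex program and one constant field.*

*Proof.* Replacing $\omega$ by $\min\{\omega,1\}$ only strengthens the assertions, so assume $\omega\le1$. Let $h=0$ on $(-\infty,0]$, and on $[0,\infty)$ let $h$ be the inverse of $s\mapsto\int_0^s dt/\omega(t)$. Then $h$ is convex and $C^1$, $h'=\omega\circ h$, and $h(t)>0$ for $t>0$.

Choose independent vectors $d_1,d_2\in P$ and a closed complement $P_1$ of their span. Write points of $W$ as $(t,a,e)=td_1+ad_2+e$, where $e\in E:=P_1\times Z$.

(i) Choose unit vectors $e_n\in E$ with mutual distances at least $1/2$, and set

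$$\Gamma:=\{(t,0,0)\mid t\le0\}\cup\{(t,1/n,h(t)e_n)\mid t\in\mathbb R,\ n\in\mathbb N\}.$$

This set is closed. Indeed, if $t_k\to t$, $n_k\to\infty$, and $h(t_k)e_{n_k}$ converges, then $h(t)=0$.

For $L>0$, consider (1.1) with $m=1$, $r=0$, and

$$\varphi_0=-Lt,\qquad\varphi_1=a,\qquad\Omega=P,\qquad\operatorname{gph}G=\Gamma,\qquad Q\equiv Z.$$

Here $\Xi=\{(t,0,0)\mid t\le0\}$, so the origin is optimal. Define the bounded field

$$v(t,a,e):=\Big(1,\ 0,\ \omega(\|e\|)\frac e{\|e\|}\Big),$$

whose last component is zero at $e=0$. Let $\|e\|\ge\|e'\|$ and $\delta:=\|e-e'\|>0$. By subadditivity and concavity, the last components at $e$ and $e'$ differ by at most

$$\omega(\delta)+2\omega(\|e\|)\min\{1,\delta/\|e\|\}\le3\omega(\delta).$$

Since the projection onto $E$ is bounded, a positive multiple of $v$ has modulus $\omega$.

At each nonzero point of $\Gamma$, the vector $v$ is the velocity of a $C^1$ curve in $\Gamma$. At the origin, $v(0)=\lim_k k\,w^k$, where $w^k:=(1/k,1/k^2,h(1/k)e_{k^2})\in\Gamma$. Hence $\langle w^*,v(w)\rangle\le0$ for all $w\in\Gamma$ and $w^*\in\widehat N(w;\Gamma)$.

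Any elements satisfying (b) have $w_\Omega^*=w_Q^*=0$, and $w_1^*$ annihilates the values of $v$. Therefore

$$\langle R,v(w_G)\rangle\le-L.\tag{5.1}$$

Given $\kappa$, either (c) for a fixed positive multiple of $v$, or (d) for a bounded $\psi$, would bound the left side independently of $L$. Taking $L$ large proves (i).

(ii) In the same construction take $L=1$ and $e_n\in\{0\}\times Z$. Then (5.1) and $\omega\le1$ give

$$\Big\langle\sum_{j\in J}p_j^*,d_1\Big\rangle\le-1+\|z_G^*-z_Q^*\|.$$

The assertion follows with $U:=\{p^*\mid|\langle p^*,d_1\rangle|<1/2\}$.

(iii) Take $\varphi_0=-t$, $\varphi_1=h(t)$, $\Omega=P$, and $G\equiv Q\equiv Z$. The origin is optimal, and (b) and (e) imply

$$\langle R,(d_1,0)\rangle=-1+\lambda_1\omega(\varphi_1(p_1))\le-1+\eta.$$

Condition (c) for the constant field $(d_1,0)$ bounds the same number below by $-\kappa-\eta$. This is impossible when $\kappa+2\eta<1$. ■

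**Remark 5.2** (the norm estimate in the image space). Part (ii) shows that [2, Theorem 3.2] does not hold as stated when $\dim Z=\infty$. Its proof applies the weak fuzzy sum rule with the set in [2, (3.12)], which has a norm ball of $Z^*$ as a factor. That set is a weak\* neighborhood of zero only if $Z$ is finite-dimensional. The other conclusions of that theorem remain valid by Remark 3.4.
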